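# Newton Method Beyond $\mathcal O(k^{-3})$: Stepsizes for Every Order of Smoothness and a Condition-Free Linear Rate on Convex Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex functions whose $p$-th derivative is $\nu$-Hölder continuous in local norms, Newton stepsizes with global rate $\mathcal O(k^{-(p+\nu-1)})$ are known for $p\le3$. We obtain this rate for every $p\ge4$, using a randomized stepsize that needs no smoothness constant. The price is a factor $d^2$ in the iteration count, where $d$ is the dimension. In particular, the unregularized Newton method minimizes every convex polynomial of fixed degree with nonsingular Hessians in $\mathcal O(d^2\ln(1/\varepsilon))$ iterations, whatever its coefficients and the starting point. For quartics, $\mathcal O(d)$ iterations halve the error, which is optimal among all stepsizes that keep the objective bounded.

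## 1 Introduction

The Newton method with stepsizes,
$$x^{k+1}=x^k-\alpha_k[\nabla^2f(x^k)]^{-1}\nabla f(x^k),\tag{1}$$
is affine invariant, so one would like its speed to be free of condition numbers. Its global guarantees nevertheless contain a constant that limits how fast the Hessian changes relative to itself. Examples are the constants of self-concordance (Nesterov and Nemirovski, 1994), Hessian stability (Karimireddy et al., 2018) and semi-strong self-concordance (Hanzely et al., 2022). On convex quartic polynomials in two variables, all of these can be arbitrarily large.

Hanzely, Abdukhakimov and Takáč (2024) found that (1) can exploit more smoothness than its order suggests. If the $p$-th derivative is $\nu$-Hölder continuous in local norms and $q=p+\nu\le4$, their stepsizes converge as $\mathcal O(k^{-(q-1)})$. At $q=4$ this is the rate $\mathcal O(k^{-3})$ of a third-order tensor method.

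Their argument stops there for a reason. For $p=3$, convexity bounds the third derivative by the Hessian and the Hölder constant. For $p\ge4$, the Hölder constant of every convex polynomial of degree $p$ is zero, so it says nothing about the third and fourth derivatives. An extension to higher orders must therefore handle all convex polynomials at one uniform rate.

> *Can stepsizes alone give the Newton method the rate of a tensor method of every order?*

We show that they can, with a polynomial dependence on the dimension.

### 1.1 Uphill steps as a source of progress

The difficult points are those where the Hessian is almost singular. There the Newton direction may have almost no slope and no curvature, while quartic terms block any long step.

At such a point we step forward or backward at random. In suitable units, a step of length $\rho$ raises $f$ by about $\rho^4$ on average. It raises a self-concordant barrier for the epigraph of $f$ by about $\rho^2$. For small $\rho$, the objective minus a multiple of the barrier therefore decreases. Smoothness limits how far the barrier can rise, so $f$ must eventually fall. The barrier appears only in the analysis.

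### 1.2 Notation

Throughout, $f:\mathbb R^d\to\mathbb R$ is twice continuously differentiable, has positive definite Hessians, and attains its minimum $f_*$ at $x^*$. We write
$$\delta(x)=f(x)-f_*,\quad \|h\|_x=\langle\nabla^2f(x)h,h\rangle^{1/2},\quad n_x=[\nabla^2f(x)]^{-1}\nabla f(x),\quad\lambda(x)=\|n_x\|_x .$$
Given a bound $\Delta\ge\delta(x^0)$, put
$$\mathcal Q=\{x:\delta(x)\le2\Delta\},\qquad D=\max_{x,y\in\mathcal Q}\|x-y\|_x.$$
Constants in $\mathcal O(\cdot)$ are absolute in the formal statements below, unless indicated otherwise. Arithmetic is exact, and a method that reaches $x^*$ stays there.

## 2 Contributions

- **Rates of every order.** The Tempered Newton method (TN, Algorithm 1) has the form (1). It converges as $\mathcal O(k^{-(q-1)})$ for every $q\ge4$ (Theorem 2). The guarantee concerns the last iterate and holds with high probability. About smoothness, the method needs only an upper bound on $p$.

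- **A condition-free linear rate.** On convex polynomials, the rate depends only on the dimension and the degree (Corollary 2). To our knowledge, this is the first such guarantee for (1).

- **The optimal dimension dependence for quartics.** Halving the error takes $\Theta(d)$ Newton steps in the worst case, among stepsizes that keep the objective bounded (Theorems 3 and 4). For such stepsizes, the dimension-free theory therefore ends at $p=3$.

- **Local convergence and ordinary norms.** TN retains local quadratic convergence (Proposition 1). It also attains arbitrarily high polynomial rates under derivative bounds in any fixed norm, with no quantitative lower bound on the Hessian (Corollary 1).

**Table 1.** Iteration counts, with $M_q$ as in Definition 1. Dependence on the order and on the confidence level is omitted.

| Stepsize | Assumption | Iterations |
|---|---|---|
| Hanzely et al. (2022) | $q=3$ | $(M_3D^3/\varepsilon)^{1/2}$ |
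| Hanzely et al. (2024) | $2\le q\le4$, bounded Hessian change | $(M_qD^q/\varepsilon)^{1/(q-1)}+\ln(1/\varepsilon)$ |
| Theorem 2 | any $q\ge4$ | $d^2[(M_qD^q/\varepsilon)^{1/(q-1)}+\ln(\Delta/\varepsilon)]$ |
| Corollary 2 | convex polynomial | $d^2\ln(\Delta/\varepsilon)$ |
| Theorems 3 and 4 | convex quartic | $\Theta(d)$ to halve the error |

### 2.1 Most relevant literature

The smoothness class and the target rate come from Hanzely et al. (2024), who build on Nesterov (2021) and Doikov et al. (2024). For $q\le4$, their bounds are preferable in being dimension-free. Shea and Schmidt (2024) analyze exact linesearch in terms of the condition number. Mascarenhas (2007) and Jarre and Toint (2016) show that linesearch can fail.

Other algorithms can minimize convex polynomials. Nesterov (2022) obtains a linear rate for quartics by solving subproblems with a quartic regularizer. Cutting-plane methods converge linearly on all convex functions, given a body containing the solution. Our results concern what iteration (1) itself can do. They do not improve black-box oracle complexity, and we have not optimized constants.

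Random stepsizes were used by Altschuler and Parrilo (2024) for gradient descent, and negative ones by Shugart and Altschuler (2025) for descent-ascent. Our choice of sign is the rule of Barker (1965), used similarly for sampling by Livingstone and Zanella (2022). Lowering a temperature recalls annealing (Kalai and Vempala, 2006), which Abernethy and Hazan (2016) related to barriers. We use no stationary distribution or mixing estimate. Lemma 5 follows the determinant argument of Lewis (1978); Dragomir and Nesterov (2023) prove such a bound for structured quartic forms.

## 3 Tempered stepsize

Fix an integer $m\ge4$ and set
$$\vartheta=d+1,\qquad\rho=\frac1{m^2\sqrt{512\,\vartheta}},\qquad\kappa=(m\rho)^4=\frac{\rho^2}{512\,\vartheta}.\tag{2}$$
Given $x\ne x^*$ and a *temperature* $\tau>0$, let $\bar\alpha>0$ be the unique solution of
$$\max\{f(x+\bar\alpha n_x),\,f(x-\bar\alpha n_x)\}=f(x)+\tau .$$
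We call the segment joining $x\pm\bar\alpha n_x$ the *chord*. Put $\xi=\rho\bar\alpha n_x$ and define $S,A$ by
$$f(x\pm\xi)=f(x)+S\pm A .$$
The *tempered step* is
$$x^+=x+\sigma\xi,\qquad\sigma\in\{-1,1\},\qquad\mathbb P(\sigma)\propto e^{-f(x+\sigma\xi)/\tau}.\tag{3}$$
It is taken only if it passes the test
$$8S\le A^2/\tau+\kappa\tau.\tag{4}$$

### 3.1 Hölder continuity

**Definition 1.** Let $p\in\mathbb N$, $\nu\in[0,1]$ and $q=p+\nu$. A function $f\in C^p$ is *$M_q$-Hölder continuous of order $p$* if, for all $x,y,h$,
$$\big|(\nabla^pf(y)-\nabla^pf(x))[h]^p\big|\le M_q\|y-x\|_x^\nu\,\|h\|_x^p .$$

Adding a convex polynomial of degree at most $p$ never increases $M_q$. The analysis uses smoothness only through the following property of restrictions to lines.

**Definition 2.** Let $s\in(0,\infty]$. The function $f$ is *$(\tau,s)$-regular* if, whenever $x,x+h\in\mathcal Q$ and $\|h\|_x\le s$, some polynomial $P$ of degree at most $m$ satisfies
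$$|f(x+th)-P(t)|\le\tau t^4/2\qquad(|t|\le1).$$
In this case we write $\Gamma=13m^4\max\{1,D/s\}$.

**Lemma 1.** If Definition 1 holds with $p\le m$ and $q\ge4$, then $f$ is $(\tau,s)$-regular for every $\tau>0$, with $s=(p!\,\tau/(2M_q))^{1/q}$.

### 3.2 One-step decrease

The epigraph of $f$ contains no line, so it has a $\vartheta$-self-concordant barrier $F$ (Lee and Yue, 2021, Theorem 2). Define
$$V_\tau(x)=\frac{F(x,f(x)+\tau)}{4\vartheta},\qquad\Phi_\tau(x)=\frac{\delta(x)}\tau-V_\tau(x).$$
An accepted step decreases this potential, with no further assumption on $f$.

**Lemma 2.** If (4) holds, then $\mathbb E\exp(\Phi_\tau(x^+)-\Phi_\tau(x))\le e^{-\kappa/2}$.

A rejected step certifies a small error. This is where the Newton direction matters.

**Lemma 3.** Let $f$ be $(\tau,s)$-regular and let the chord at $x$ lie in $\mathcal Q$. If (4) fails, then $\delta(x)\le\Gamma\tau$. This holds for any $\rho\le1/m$ with $\kappa=(m\rho)^4$.

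Finally, the barrier term has only logarithmic range.

**Lemma 4.** Let $f$ be $(\tau,s)$-regular. If $x,y\in\mathcal Q$ and $\delta(x),\delta(y)\le G$, then
$$V_\tau(x)-V_\tau(y)\le\tfrac14\ln\big(\Gamma(1+G/\tau)\big).$$

The algorithm halves the temperature after each rejection. A ceiling keeps the iterates in $\mathcal Q$.

> **Algorithm 1. TN: Tempered Newton**
>
> **Input:** $x^0$, a bound $\Delta\ge\delta(x^0)$, an integer $m\ge4$, and $\gamma\in(0,\frac12]$.
>
> Put $b=4+2\ln(1/\gamma)$ and $\tau_j=2^{-j}\Delta/(2b+8)$. Start with $j=0$ and $y^0=x^0$.
>
> For $k=0,1,2,\dots$
> 1. Compute $n_{x^k},\xi,S,A$ at temperature $\tau_j$.
> 2. If (4) holds and $f(x^k)\le f(y^j)+(b+2j)\tau_j$, obtain $x^{k+1}$ from (3).
> 3. Otherwise take the *greedy step*: let $x^{k+1}$ minimize $f$ on $\{x^k-\alpha n_{x^k}:0\le\alpha\le1\}$. Then set $j\leftarrow j+1$ and $y^j=x^{k+1}$.

An iteration costs one Newton system and at most two scalar searches. The method is affine invariant. The iterations at temperature $\tau_j$ form *stage $j$*.

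## 4 Convergence guarantees of TN

**Theorem 1.** All iterates and chords of TN lie in $\mathcal Q$. With probability at least $1-\gamma$, the following holds for every $J\ge0$. If $f$ is $(\tau_j,s_j)$-regular for all $j\le J$, with associated constants $\Gamma_j$, then stage $J$ ends within
$$\mathcal O\Big(d^2m^4\Big[\ln\frac1\gamma+\sum_{j\le J}\Gamma_j\Big]\Big)$$
iterations, and every later iterate satisfies $\delta(x^k)\le(\Gamma_J+b+2J+6)\tau_J$.

Combined with Lemma 1, this gives the main result.

**Theorem 2.** Let $f$ be $M_q$-Hölder continuous of order $p\le m$, with $q\ge4$. There is an absolute constant $c$ such that, with probability at least $1-\gamma$, for every $\varepsilon\in(0,\Delta]$ the iterates of TN satisfy $f(x^k)-f_*\le\varepsilon$ whenever
$$k\ \ge\ c\,d^2m^8\left[\Big(\frac{m^4M_qD^q}{\varepsilon}\Big)^{\frac1{q-1}}+\ln\frac{m\Delta}{\gamma\varepsilon}\right].$$

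The error is thus of order $M_qD^q(d^2/k)^{q-1}$, plus a geometrically decaying term. The good event does not depend on $(p,\nu)$, so the best admissible pair applies automatically.

**Proposition 1.** On that event, under the assumptions of Theorem 2, all but finitely many steps are greedy, and $x^k\to x^*$ quadratically.

Theorem 1 also applies to smoothness in a fixed norm, with a weaker exponent that still grows without bound.

**Corollary 1.** Let $q\ge9$ be an integer and $f\in C^q$. Suppose $|\nabla^qf(x)[h]^q|\le L|h|^q$ for all $x,h$ in some norm $|\cdot|$, in which $\mathcal Q$ has diameter $R$. Given $\varepsilon\in(0,\Delta]$, run TN with
$$m=\Big\lceil c_q\Big((LR^q/\varepsilon)^{1/(q-8)}+\ln\tfrac{\Delta}{\gamma\varepsilon}\Big)\Big\rceil,$$
where $c_q$ is a sufficiently large constant depending only on $q$. With probability at least $1-\gamma$, it reaches error $\varepsilon$ within $\mathcal O\big(d^2m^8\ln\frac{m\Delta}{\gamma\varepsilon}\big)$ iterations.

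## 5 Global linear convergence on polynomials

Taking $p=m$ and $M_q=0$ in Theorem 2 removes every smoothness constant and diameter.

**Corollary 2.** Let $f$ be a convex polynomial of degree at most $m$ with positive definite Hessians. With probability at least $1-\gamma$, for every $\varepsilon\in(0,1]$,
$$f(x^k)-f_*\le\varepsilon\Delta\qquad\text{whenever}\qquad k\ge c\,d^2m^8\ln\frac m{\gamma\varepsilon}.$$

If the Hessian is singular somewhere, one may add $\mu\|x\|_2^2$. The rate is the same for every $\mu>0$.

For quartics, a quadratic function can replace the barrier, and longer steps are possible.

**Theorem 3.** Let $f$ be a convex polynomial of degree at most four with positive definite Hessians. Let $\delta(x^0)\le\Delta$ and $\gamma\in(0,\frac12]$. In place of (2), set
$$\tau=10^{-4}\Delta,\quad U=10^4+1+\ln\tfrac1\gamma,\quad W=108\sqrt d\,U,\quad\rho=(2048W)^{-1/2},\quad\kappa=(4\rho)^4 .$$
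Take tempered steps until (4) fails. With probability at least $1-\gamma$, this takes $\mathcal O(d\ln^3(1/\gamma))$ steps, all errors are at most $U\tau$, and the final error is at most $\Delta/2$.

Repeating with $\Delta/2,\Delta/4,\dots$ gives error $\varepsilon\Delta$ in $\mathcal O(d\ln(1/\varepsilon))$ steps, up to factors polynomial in $\ln\ln(1/\varepsilon)$ and $\ln(1/\gamma)$.

## 6 Limits of stepsizes

The factor $d$ in Theorem 3 is necessary, even for stepsizes chosen with full knowledge of $f$.

**Theorem 4.** For every $d\ge2$ and $B\ge1$, there are a strongly convex quartic on $\mathbb R^d$ and a point $x^0\ne x^*$ with the following property. For any real stepsizes, if the iterates (1) satisfy $\delta(x^k)\le B\delta(x^0)$ for all $k\le d-1$, then $\delta(x^k)\ge0.8\,\delta(x^0)$ for all $k\le d-1$.

Exact linesearch cannot replace the tempered step. A zigzag in the spirit of Jarre and Toint (2016) shows this already in the plane.

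**Proposition 2.** For every $N$, there are a strongly convex polynomial of degree six on $\mathbb R^2$ and a point $x^0\ne x^*$ such that $N$ greedy steps leave $\delta(x^N)\ge0.8\,\delta(x^0)$.

We do not know whether $d^2$ can be reduced to $d$ in higher degrees, or whether nonnegative stepsizes suffice for Corollary 2.

# Appendix

## A Auxiliary facts

**Polynomials.** Let $\deg P\le m$ and $|P|\le1$ on $[-1,1]$. The inequalities of V. Markov and Chebyshev (Rivlin, 1990, Chapter 2) give:

- **(P1)** The coefficient of $t^i$ in $P$ is at most $m^i/i!$ in absolute value.
- **(P2)** $|P''|\le m^4/3$ on $[-1,1]$.
- **(P3)** $|P(t)|\le\cosh1<1.55$ for $|t|\le1+\frac1{2m^2}$. This uses $1+\frac1{2m^2}\le\cosh\frac1m$.

**Barriers.** Let $\mathcal K$ be the epigraph of $f$. For $z\in\operatorname{int}\mathcal K$, write $\|\zeta\|_{F,z}=\langle\nabla^2F(z)\zeta,\zeta\rangle^{1/2}$. We use the following facts (Nesterov, 2018, Chapter 5):

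- **(B1)** If $\|\zeta\|_{F,z}<1$, then $z\pm\zeta\in\mathcal K$.
- **(B2)** If $z+\zeta\in\operatorname{int}\mathcal K$, then $F(z+\zeta)\ge F(z)+\langle\nabla F(z),\zeta\rangle+\omega(\|\zeta\|_{F,z})$. Here $\omega(r)=r-\ln(1+r)\ge\frac14\min\{r^2,1\}$.
- **(B3)** $|\langle\nabla F(z),\zeta\rangle|\le\sqrt\vartheta\,\|\zeta\|_{F,z}$.
- **(B4)** $\langle\nabla F(z),z'-z\rangle\le\vartheta$ for all $z'\in\mathcal K$.

Integrating (B4) along the segment between interior points $z,z'$ shows that, for $t>0$,
$$z'+t(z'-z)\in\mathcal K\quad\Longrightarrow\quad F(z')-F(z)\le\vartheta\ln(1+1/t).\tag{5}$$

**Ville's inequality.** A nonnegative supermartingale starting at $1$ ever exceeds $1/\gamma$ with probability at most $\gamma$.

**The tempered step.** Convexity gives
$$S\ge0,\qquad S+|A|\le\rho\tau,\qquad|A-\langle\nabla f(x),\xi\rangle|\le S.\tag{6}$$
With $u=A/\tau\in[-1,1]$, the sign $\sigma$ has probability $e^{-\sigma u}/(2\cosh u)$. Hence, for every real $w$,
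$$\mathbb E\,e^{\sigma(u-w)}=\frac{\cosh w}{\cosh u}\le\exp\Big(\frac{w^2}2-\frac{u^2}3\Big).\tag{7}$$

## B Proofs

### B.1 Proof of Lemma 1

Let $P$ be the Taylor polynomial of degree $p$ of $t\mapsto f(x+th)$. For $|t|\le1$ and $\|h\|_x\le s$, the remainder is at most $M_q|t|^q\|h\|_x^q/p!\le\tau t^4/2$. ∎

### B.2 Proof of Lemma 2

Put
$$z=(x,f(x)+\tau),\qquad\bar z=z+(0,S),\qquad\zeta=(\xi,A).$$
Then $(x^+,f(x^+)+\tau)=\bar z+\sigma\zeta$. Also put
$$u=A/\tau,\qquad\mu=\min\{\|\zeta\|_{F,\bar z}^2,1\},\qquad w=\langle\nabla F(\bar z),\zeta\rangle/(4\vartheta).$$

Convexity of $F$ and (B4) with $z'=(x,f(x))$ give $F(\bar z)\ge F(z)-\vartheta S/\tau$. Together with (B2) at $\bar z$, this yields
$$\Phi_\tau(x^+)-\Phi_\tau(x)\le\frac{5S}{4\tau}+\sigma(u-w)-\frac\mu{16\vartheta}.\tag{8}$$

Next we bound $w$. Both points $\bar z\pm\zeta/(2\rho)$ lie in $\mathcal K$, because
$$f(x\pm\tfrac12\bar\alpha n_x)\le f(x)+\tau/2\quad\text{and}\quad|A|/(2\rho)\le\tau/2.$$
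So (B4) gives $|\langle\nabla F(\bar z),\zeta\rangle|\le2\rho\vartheta\le\sqrt\vartheta$. With (B3), we obtain $w^2\le\mu/(16\vartheta)$.

The test (4) says $S/\tau\le(u^2+\kappa)/8$. Therefore (7) and (8) give
$$\ln\mathbb E\,e^{\Phi_\tau(x^+)-\Phi_\tau(x)}\le\frac{5\kappa}{32}-\Big(\frac{u^2}6+\frac\mu{32\vartheta}\Big).$$

It remains to show that the bracket is at least $\kappa$. If $|u|>\rho/2$, its first term exceeds $\rho^2/24\ge\kappa$.

Suppose $|u|\le\rho/2$. The last coordinates of $\bar z\pm4\zeta/\rho$ are then at most $f(x)+(3+\rho)\tau$. By convexity, one of the values $f(x\pm4\bar\alpha n_x)$ is at least $f(x)+4\tau$. So one of these two points lies outside $\mathcal K$. By (B1), $\mu\ge\rho^2/16$, and thus $\mu/(32\vartheta)\ge\kappa$. ∎

### B.3 Proof of Lemma 3

Write $\lambda=\lambda(x)$, $\ell=\bar\alpha\lambda$ and $r=\|\xi\|_x=\rho\ell$. Since $\xi$ is a positive multiple of $n_x$, we have $\langle\nabla f(x),\xi\rangle=\lambda r$.

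**Step 1: a bound on $S$.** We claim that
$$S\le\frac{r^2}2+\frac{\tau m^2r^2}{s^2}+\frac{\kappa\tau}{14}.\tag{9}$$
Let $\ell'=\min\{\ell,s\}$, $h=(\ell'/\lambda)n_x$, and
$$g(t)=\tfrac12[f(x+th)+f(x-th)]-f(x).$$
On $[-1,1]$ we have $0\le g\le\tau$. By regularity, there is an even polynomial $P$ of degree at most $m$ with $|g-P|\le\tau t^4/2$. It satisfies $|P|\le3\tau/2$, $P(0)=0$ and $P''(0)=\ell'^2$. For $0\le t\le1/m$, (P1) gives
$$g(t)\le\frac{\ell'^2t^2}2+\frac{3\tau}2\Big(\cosh1-\frac32\Big)(mt)^4+\frac{\tau t^4}2\le\frac{\ell'^2t^2}2+\frac{\tau(mt)^4}{14}.$$
Now $S=g(r/\ell')$, and there are three cases.

- If $\ell\le s$, then $r/\ell'=\rho$, so $S\le r^2/2+\kappa\tau/14$.
- If $\ell>s$ and $mr\le s$, then $S\le r^2/2+\tau(mr/s)^2$.
- If $mr>s$, then $S\le\tau\le\tau(mr/s)^2$ by (6).

This proves (9).

**Step 2: the decrement is small.** By (6), $\lambda^2r^2\le2A^2+2\tau S$. Failure of (4) therefore implies
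$$9S>\frac{\lambda^2r^2}{2\tau}+\kappa\tau.\tag{10}$$
Comparing with (9) gives $\lambda^2<9\tau+18m^2\tau^2/s^2$, so
$$\lambda\le3\sqrt\tau+5m\tau/s.\tag{11}$$

**Step 3: the error is small.** Let $R=\|x-x^*\|_x$, $R'=\min\{R,s\}$ and $h=(R'/R)(x^*-x)$. For $t\in[0,1]$, convexity gives
$$f(x)-\lambda R'\le f(x+th)\le f(x).$$
The polynomial supplied by regularity thus has oscillation at most $\lambda R'+\tau$ on $[0,1]$. Its second derivative at zero is $R'^2$. By (P2), rescaled to $[0,1]$, and by (11),
$$R'^2\le m^4(\lambda R'+\tau)\le m^4(3R'\sqrt\tau+6m\tau).$$
Hence $R'\le4m^4\sqrt\tau$. Using (11) again, $\lambda R'\le(12m^4+5m)\tau\le13m^4\tau$. Finally,
$$\delta(x)\le\lambda R\le\lambda R'\max\{1,D/s\}\le\Gamma\tau.\qquad∎$$

### B.4 Proof of Lemma 4

Let $\theta=\min\{1,s/D\}$ and $\varphi(t)=\delta(x+t\theta(y-x))$. On $[0,1]$ we have $0\le\varphi\le G$. By regularity, a polynomial $P$ approximates $\varphi$ within $\tau/2$ on $[-1,1]$. So $|P-G/2|\le(G+\tau)/2$ on $[0,1]$. By (P3), rescaled to $[0,1]$,
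$$\varphi\Big(-\frac1{4m^2}\Big)\le\frac G2+1.55\,\frac{G+\tau}2+\frac\tau2\le1.3(G+\tau).$$
Put $t=\dfrac{\theta\tau}{8m^2(G+\tau)}$. Convexity gives
$$f(x+t(x-y))\le f(x)+\frac\tau{2(G+\tau)}\cdot1.3(G+\tau)=f(x)+0.65\,\tau .$$

Let $z_x=(x,f(x)+\tau)$ and $z_y=(y,f(y)+\tau)$. The last coordinate of $z_x+t(z_x-z_y)$ is at least $f(x)+\tau-tG\ge f(x)+0.99\,\tau$. This point therefore lies in $\mathcal K$. Apply (5), noting that $1+1/t\le9m^2(1+G/\tau)/\theta\le\Gamma(1+G/\tau)$. ∎

### B.5 Proof of Theorem 1

**Level set.** A tempered step raises $f$ by at most $\rho\tau_j$, and a greedy step does not raise it. So $f\le f(y^j)+(b+2j+2)\tau_j$ on all iterates and chords of stage $j$, and at $y^{j+1}$. We have
$$\sum_{j\ge0}(b+2j+2)\tau_j=\Delta,\qquad\sum_{j>J}(b+2j+2)\tau_j=(b+2J+6)\tau_J.\tag{12}$$
The first identity proves containment in $\mathcal Q$.

**The good event.** If iteration $k$ is a tempered step of stage $j$, put
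$$X_k=\Phi_{\tau_j}(x^{k+1})-\Phi_{\tau_j}(x^k)+\kappa/2 .$$
Otherwise put $X_k=0$. The stage and type of an iteration are determined before its sign is drawn. By Lemma 2, $\exp\sum_{i<k}X_i$ is a supermartingale. The same is true when the sum is restricted to one stage.

By Ville's inequality and a union bound, with probability at least $1-\gamma$,
$$\sum_{i<k}X_i\le\ln\frac2\gamma,\qquad\sum_{i<k,\ i\text{ in stage }j}X_i\le\ln\frac{2^{j+2}}\gamma\qquad\text{for all }k,j.\tag{13}$$
We work on this event.

**Error at the end of a stage.** Suppose stage $j\le J$ ends with a greedy step from $x$. We claim $\delta(x)\le\Gamma_j\tau_j$. If (4) fails, this is Lemma 3.

Otherwise the ceiling was exceeded. The second bound in (13) and Lemma 4 then give
$$b+2j<\frac{f(x)-f(y^j)}{\tau_j}\le\frac14\ln\big(\Gamma_j(1+2\Delta/\tau_j)\big)+\ln\frac{2^{j+2}}\gamma .$$
If $\Gamma_j\tau_j<2\Delta$, the right side is at most
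$$\frac12\ln\big(48(2b+8)\big)+\ln\frac1\gamma+\frac{3\ln2}2\,j\ \le\ 3.4+\frac98\ln\frac1\gamma+2j\ <\ b+2j,$$
a contradiction. Thus the ceiling can end a stage only if $\Gamma_j\tau_j\ge2\Delta\ge\delta(x)$, and the claim follows. In particular,
$$\delta(y^{j+1})\le\Gamma_j\tau_j=2\Gamma_j\tau_{j+1}.\tag{14}$$
With (12), this gives the asserted bound on all iterates after stage $J$.

**Number of iterations.** Suppose stage $j\le J$ has made $n_j$ tempered steps and reached $x$. Put $v=\delta(x)/\tau_j$ and $v_j=\delta(y^j)/\tau_j$. By Lemma 4, the sum of the corresponding $X_i$ is at least
$$\frac{\kappa n_j}2+v-v_j-\frac14\ln\big(\Gamma_j(1+v+v_j)\big)\ \ge\ \frac{\kappa n_j}2-\frac54v_j-\frac14\Gamma_j .$$
Here $v_0\le2b+8$, and $v_{j+1}\le2\Gamma_j$ by (14). At any time up to the end of stage $J$, the first bound in (13) therefore gives
$$\frac\kappa2\sum_jn_j\le\ln\frac2\gamma+\frac54(2b+8)+3\sum_{j\le J}\Gamma_j .$$
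These stages contain at most $J+1$ greedy steps, and $1/\kappa=\mathcal O(d^2m^4)$. ∎

### B.6 Proof of Theorem 2

Take $s_j$ from Lemma 1 and put
$$t_j=\frac D{s_j}=\Big(\frac{2M_qD^q}{p!\,\tau_j}\Big)^{1/q},\qquad B_j=b+2j+6,\qquad K=\Big(\frac{m^4M_qD^q}{p!\,\varepsilon}\Big)^{1/(q-1)} .$$
The numbers $\varepsilon_j=(\Gamma_j+B_j)\tau_j$ tend to zero. Let $J$ be the first index with $\varepsilon_J\le\varepsilon$. By Theorem 1, it suffices to bound $\sum_{j\le J}\Gamma_j$.

If $J=0$, then $\Gamma_0\le\varepsilon/\tau_0\le2b+8$ and we are done. Otherwise $\varepsilon<\varepsilon_{J-1}\le2\varepsilon_J$, that is,
$$1/\tau_J<2(\Gamma_J+B_J)/\varepsilon.\tag{15}$$

Suppose $t_J>1$. Then (15) gives $t_J^q\le4K^{q-1}(13t_J+B_J)$. Hence either $t_J^{q-1}\le104K^{q-1}$ or $t_J^q\le8K^{q-1}B_J$. Since $q\ge4$, both cases give $t_J\le5K+B_J/q$, the second by the weighted AM–GM inequality. Also $\sum_{j\le J}t_j\le t_J/(1-2^{-1/q})\le2qt_J$. Therefore
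$$\sum_{j\le J}\Gamma_j=\mathcal O\big(m^4(qK+b+J)\big).$$
This bound is immediate when $t_J\le1$.

Substituting it into (15) gives $2^J=\tau_0/\tau_J=\mathcal O\big(m^4(1+qK+J)\Delta/\varepsilon\big)$. So $J=\mathcal O(qK+\ln(m\Delta/\varepsilon))$. Finally, $(p!)^{1/(q-1)}\ge p/e$ implies
$$qK=\mathcal O\big((m^4M_qD^q/\varepsilon)^{1/(q-1)}\big).\qquad∎$$

### B.7 Proof of Proposition 1

We have $x^k\to x^*$ and $\tau_j\to0$, so the chords shrink to $x^*$. The Hessians on them are therefore within a factor $1+o(1)$ of $\nabla^2f(x^*)$. Since $\Gamma_j\tau_j\to0$, Section B.5 shows that every late stage ends with a failure of (4).

At such a failure, $S\le r^2$, so (10) gives $\lambda(x)^2<18\tau_j$. The greedy step lowers $f$ at least as much as the unit Newton step, and $f\in C^3$. Hence the new point $y$ satisfies
$$\|y-x^*\|_2=\mathcal O(\|x-x^*\|_2^2),\qquad\lambda(y)=\mathcal O(\tau_j),$$
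with constants depending on $f$.

At $y$, with $\tau=\tau_{j+1}$, it follows that $\ell^2=(2+o(1))\tau$ and $S=(1+o(1))\rho^2\tau$. By (6), $|A|\le(1+o(1))\rho^2\tau$. Since $8\rho^2>\rho^4+\kappa$, the test fails again. By induction, all later steps are greedy. ∎

### B.8 Proof of Corollary 1

Take $s_j=\infty$ and choose $J$ as in Section B.6, with $K=0$. Then $B_J=\mathcal O(\ln\frac{m\Delta}{\gamma\varepsilon})=\mathcal O(m)$. By (15), or directly if $J=0$, we get $\tau_J\ge c'\varepsilon/m^4$ for an absolute $c'>0$.

For $x,x+h\in\mathcal Q$, the function $\varphi(t)=f(x+th)$ satisfies $|\varphi^{(q)}|\le LR^q$. Jackson's theorem states that $g\in C^r[-1,1]$ is within $C_r\|g^{(r)}\|_\infty n^{-r}$ of a polynomial of degree at most $n$, for $n\ge r$. Apply it to $\varphi^{(4)}$ with $n=m-4$, and integrate four times from zero. This gives $P$ of degree at most $m$ with
$$|\varphi(t)-P(t)|\le C_q'LR^qm^{4-q}\,t^4 .$$
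For large $c_q$, the right side is at most $\tau_Jt^4/2$. So $f$ is $(\tau_j,\infty)$-regular for $j\le J$, and Theorem 1 applies. ∎

### B.9 Proof of Theorem 3

**Lemma 5.** For every convex positive definite quartic form $N$ on $\mathbb R^d$, there is a Euclidean norm with $N(y)\le|y|^4\le17d\,N(y)$.

*Proof.* Write $N[\cdot,\cdot,\cdot,\cdot]$ for the associated symmetric multilinear form. Convexity gives $N[e,e,y,y]\ge0$, and $N^{1/4}$ is a norm. If $N(e)=N(y)=1$, then
$$4+12N[e,e,y,y]=N(e+y)+N(e-y)\le32.$$
By homogeneity, $N[e,e,y,y]\le\frac73\sqrt{N(e)N(y)}$ for all $e,y$.

Maximize $\det\Sigma$ over the compact set of matrices $\Sigma\succeq0$ with $\mathbb E\,N(g)\le3d$, where $g\sim\mathcal N(0,\Sigma)$. Choose coordinates in which the maximizer is $I$. The constraint is active, and it reads $\sum N_{ijkl}\Sigma_{ij}\Sigma_{kl}=d$. The Lagrange condition is
$$\sum_iN[e_i,e_i,y,y]=|y|^2\qquad\text{for all }y,$$
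where the multiplier is found by taking the trace. This holds in any orthonormal basis.

Choosing $e_1$ parallel to $y$ gives $N(y)\le|y|^4$. Conversely,
$$|y|^2=\mathbb E\,N[g,g,y,y]\le\tfrac73\sqrt{3d\,N(y)}.\qquad∎$$

**The potential.** If $a_2t^2+a_3t^3+a_4t^4$ is convex, the discriminant of its second derivative gives
$$a_2,a_4\ge0,\qquad|a_3|\le\sqrt{8a_2a_4/3}\le\tfrac56(a_2+a_4).\tag{16}$$
Decompose $\delta(x^*+y)/\tau=h_2(y)+h_3(y)+h_4(y)$ into homogeneous parts. By (16), $h_2+h_4\le6\delta/\tau$. The form $h_4$ is convex, being a limit of rescalings of $f$. Apply Lemma 5 to $N=h_4+h_2^2$.

For $v\ge1$, the bound $\delta(x)\le v\tau$ implies $N(x-x^*)\le42v^2$, and hence
$$|x-x^*|^2\le27\sqrt d\,v.\tag{17}$$
Define $\Psi(x)=\delta(x)/\tau-|x-x^*|^2/W$.

**One step.** Suppose $\delta(x)\le U\tau$ and (4) holds. With $u=A/\tau$ and $w=2\langle x-x^*,\xi\rangle/W$, in the inner product of Lemma 5,
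$$\Psi(x^+)-\Psi(x)=S/\tau+\sigma(u-w)-|\xi|^2/W .$$
By (17), $|x-x^*|^2\le W/4$, so $w^2\le|\xi|^2/W$. Now (4) and (7) give
$$\ln\mathbb E\,e^{\Psi(x^+)-\Psi(x)}\le\frac\kappa8-\Big(\frac{u^2}6+\frac{|\xi|^2}{2W}\Big).\tag{18}$$

Write $[f(x+t\bar\alpha n_x)-f(x)]/\tau=\sum_{i=1}^4a_it^i$. Then
$$\sum_i|a_i|\ge1,\qquad u=a_1\rho+a_3\rho^3,\qquad S/\tau\ge a_2\rho^2,\qquad a_4\rho^4=h_4(\xi)\le|\xi|^4 .$$
Assume that $|u|\le\rho/4$ and $a_4\le1/16$. Then (4) gives $a_2\le1/16$, and (16) gives $|a_3|\le1/8$. Consequently $|a_1|\le3/8$, which contradicts $\sum|a_i|\ge1$.

So either $u^2\ge\rho^2/16$ or $|\xi|^2\ge\rho^2/4$. Since $\kappa=\rho^2/(8W)$, the bracket in (18) is at least $\kappa$ in both cases.

**Stopping.** Stop when (4) fails or $\delta(x^k)>U\tau$. The stopped process $\exp(\Psi(x^k)-\Psi(x^0)+\kappa k/2)$ is a supermartingale. Up to and including the stopping time, $\delta(x^k)\le2U\tau$. By (17), $\Psi(x^k)\ge\delta(x^k)/\tau-\frac12$.

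By Ville's inequality, with probability at least $1-\gamma$, all these iterates satisfy
$$\delta(x^k)/\tau+\kappa k/2\le10^4+\tfrac12+\ln(1/\gamma)<U.$$
The process therefore stops through failure of (4), within $2U/\kappa=\mathcal O(dU^3)$ steps. Apply Lemma 3 with $m=4$ and $s=\infty$, on any level set containing the last chord. The final error is at most $13\cdot4^4\,\tau<\Delta/2$. ∎

### B.10 Proof of Theorem 4

Put $n=d-1$, $R=4B$, $\eta_n=1/(640R)$, and $\eta_i=\eta_{i+1}^2/(48R)$ for $1\le i<n$. Define
$$f(u,v)=\frac{u^2}2+\sum_{i=1}^n\Big(\frac{v_i^4}4+\frac{\eta_i^2v_i^2}2+\eta_iv_i\Big),\qquad x^0=(1,0).$$
The minimum of the $i$-th summand lies in $[-\eta_i,0]$, so $\delta(x^0)\le0.51$. If $\delta(x)\le B$, then $v_i^4/4-|v_i|\le B$, and hence $|v_i|\le R$ for all $i$.

When $|v_i|\le\eta_i$, the $v_i$-component of the Newton direction is
$$\frac{v_i^3+\eta_i^2v_i+\eta_i}{3v_i^2+\eta_i^2}\in\Big[\frac1{8\eta_i},\frac3{2\eta_i}\Big].$$
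We show by induction that $|v_i|\le\eta_i$ at $x^{k-1}$ for all $i\ge k$. This is true for $k=1$.

Suppose it holds up to $k\le n$. The coordinate $v_k$ changes by at most $2R$ in the next step, so $|\alpha_{k-1}|\le16R\eta_k$. The analogous bound holds for the earlier steps. At $x^k$, for $i>k$, we obtain
$$|v_i|\le\sum_{j\le k}\frac{24R\eta_j}{\eta_i}\le\frac{48R\eta_k}{\eta_i}\le\eta_i,$$
which completes the induction.

Thus $\sum_{k<n}|\alpha_k|\le32R\eta_n=1/20$. Each step multiplies $u$ by $1-\alpha_k$, so $u\ge0.95$ at $x^0,\dots,x^n$. At these points $\delta\ge u^2/2\ge0.45\ge0.8\,\delta(x^0)$. ∎

### B.11 Proof of Proposition 2

Take $0<\eta\le\min\{10^{-4},1/(270N)\}$ and
$$f(u,v)=\frac{\eta u^2}2+h(v),\qquad h(v)=\frac{v^6}{30}-\frac{v^4}6+\frac{v^2}2+\frac{\eta v^2}8 .$$
Then $f_*=0$ and $h''(v)=(v^2-1)^2+\eta/4$. On $I=[1,1+\sqrt\eta]$ we have $h\le1$, $0.53\le h'\le0.54$ and $h''\le4.3\eta$.

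Let $w=\eta u\in[\frac12,1]$ and $v\in I$. The Newton ray is $(u-t\theta,v-t)$, $t\ge0$, where
$$\theta=\frac{w\,h''(v)}{\eta\,h'(v)}\in(0,9].$$
The derivative of $f$ along the ray is $-(w-\eta t\theta)\theta+h'(t-v)$. All $t\le3$ correspond to stepsizes below one. Let $v^+$ be the second coordinate after the greedy step.

- If $v=1$, then $\theta<0.48$. The derivative is positive at $t=2$, so $-v^+<1$.
- If $v=1+\sqrt\eta$, then $\theta>3$. The derivative is negative at $t=2v$, so $-v^+>1+\sqrt\eta$.
- If $-v^+\in I$, the step decreases $w$ by at most $27\eta$.

The greedy step is continuous and commutes with $v\mapsto-v$. Start from $w=1$. By the intermediate value theorem, there are nested closed intervals $I=I_0\supset I_1\supset\dots\supset I_N$ such that $v^0\mapsto(-1)^kv^k$ maps $I_k$ onto $I$. Along these trajectories, $w\ge1-27\eta k\ge0.9$. For $v^0\in I_N$,
$$\delta(x^N)\ge\frac{0.81}{2\eta}\ge0.8\Big(\frac1{2\eta}+1\Big)\ge0.8\,\delta(x^0).\qquad∎$$
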